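# Exact Representation Capabilities of Zero-Padded Autonomous Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Gao, Unterman and Arodz proposed to represent a homeomorphism of $\mathbb R^p$ by a Neural ODE on $\mathbb R^{2p}$ whose input and output are padded with zeros. We determine the optimal dimension when the vector field does not depend on time. For every $p\ge2$, a single bi-Lipschitz $C^1$ diffeomorphism needs $p+3$ dimensions in the worst case. A family with $m$ parameters needs $\min\{p+m+3,\,2p+1\}$. Both bounds are attained. Thus $2p$ is too small for a single map of the plane, and it is too small for every $p\ge2$ if the flow must depend continuously on the target. The lower bounds hold for all topological flows. We close by showing that time-dependent models have the smaller threshold $\min\{p+m+1,\,2p\}$.

## 1 Introduction

A Neural ODE [CRBD18] transforms its input by integrating a vector field for one unit of time. The result is invertible because trajectories cannot merge. The same property prevents the model from representing maps as simple as $x\mapsto-x$ on the line. The usual remedy is to append zeros to the input [DDT19]. We ask how many zeros are needed.

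### 1.1 Padded Invertible Models

**Neural ODEs.** An *autonomous $q$-ODE-Net* is the flow $\phi_t$ of a complete, locally Lipschitz vector field on $\mathbb R^q$. Following [ZGUA20], we place no architectural restriction on the field. The flow *models* a homeomorphism $h$ of $\mathcal X\subset\mathbb R^p$ if
$$\phi_1[x,0]=[h(x),0]\qquad\text{for all }x\in\mathcal X. \tag{1}$$
It then produces every iterate of $h$ and $h^{-1}$ at integer times. A *time-dependent* ODE-Net also receives $t$ as an argument of its field.

**Invertible residual networks.** A $q$-i-ResNet [BGC+19] is a composition of blocks $I+f_j$ on $\mathbb R^q$ with $\mathrm{Lip}(f_j)<1$. If the blocks may differ, it behaves like a time-dependent ODE-Net.

**Families of targets.** Conditional models, and explicit formulas that turn a target into a vector field, treat many targets at once. An *$m$-parameter family* is a collection $(h_b)$ indexed by a compact smooth $m$-manifold $B$, with $h_b(x)$ continuous in $(b,x)$. We call it *regular* if:

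- each $h_b$ is a $C^1$ diffeomorphism of $\mathbb R^p$;
- $Dh_b(x)$ is continuous in $(b,x)$;
- the Lipschitz constants of $h_b$ and $h_b^{-1}$ are bounded.

Flows $\phi^b$ *model the family* if each $\phi^b$ models $h_b$ and $\phi^b_t(z)$ is continuous in $(b,t,z)$. The parameter is supplied for free and does not count toward $q$. A single target corresponds to $m=0$.

### 1.2 Our Contribution

Theorem 2 of [ZGUA20] asserts (1) with $q=2p$. Its proof separates trajectories at equal times, which is what a time-dependent field requires. That paper poses the flow embedding problem for autonomous fields, and there trajectories must also be compared at different times.

The closest subsequent result we know is due to Kuehn and Kuntz [KK23, Theorem 5.4]. They realize smooth diffeomorphisms in dimension $2p+2$ by embedding the mapping torus, using possibly nonlinear input and output layers. Obstructions in dimension $q=p$ are classical [For55, Utz81], and approximation by autonomous flows is studied in [RK25, LLZ26]. We know of no earlier lower bound for homeomorphisms of $\mathbb R^p$ beyond $q\ge p+1$.

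**Theorem 1.** *Let $p\ge2$ and $m\ge0$. The least $q$ such that every regular $m$-parameter family is modeled by autonomous $q$-ODE-Nets is*
$$\min\{p+m+3,\;2p+1\}.$$

The lower bound is Theorem 5, and the upper bounds are Theorems 7 and 8. Together with Section 4, they give the following optimal dimensions.

| | One target | $m$ parameters | Any number of parameters |
|---|---|---|---|
| Time-dependent field | $p+1$ | $\min\{p+m+1,2p\}$ | $2p$ |
| Autonomous field | $p+3$ | $\min\{p+m+3,2p+1\}$ | $2p+1$ |

The lower bound does not follow from non-embedding theorems for the mapping torus, because a flow satisfying (1) need not embed it. For example, a rotation of the plane models $x\mapsto-x$, although the mapping torus is a Möbius band. Our main step is to construct targets whose dynamics forbid such collapsing on an open set that carries the topological obstruction.

Several ingredients are borrowed. Detecting dual Stiefel–Whitney classes through differences of points is classical [Hae61]. Related arguments with odd maps and reflections give width bounds for feed-forward networks in [CW26]. Our targets contain Denjoy's circle maps. Theorem 7 uses the standard device of replacing periodic time by a rotation. Theorem 8 modifies the paths of [ZGUA20], whose first arXiv version, as we recall, also used $2p+1$ coordinates.

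Theorem 1 concerns exact representation on all of $\mathbb R^p$ and makes no claim about approximation on compact sets. Our examples are $C^1$, and we leave open whether $C^\infty$ examples exist.

## 2 Background on Flows, Circle Maps, and Odd Maps

### 2.1 Flows and Minimal Sets

A *flow* is a continuous action of $\mathbb R$, with no differentiability assumed. The *mapping torus* of $h$ is
$$M_h=(\mathbb R^p\times\mathbb R)\big/\,(x,t+1)\sim(h(x),t).$$
If $\phi$ models $h$, then $(x,t)\mapsto\phi_t[x,0]$ is well defined on $M_h$.

A *minimal set* of $h$ is a nonempty compact invariant set with no proper subset of the same kind. Every forward orbit in it is dense. Hence a continuous function that is monotone along orbits is constant on it. Two points are *asymptotic* if the distance between their forward iterates tends to zero. Conjugacies between compact systems preserve this relation.

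### 2.2 Circle Homeomorphisms

We use three classical facts [KH95, Chapters 11–12]. Let $f$ be an orientation-preserving homeomorphism of $\mathbb R/\mathbb Z$, with lift $F$ and rotation number $\gamma$.

**(C1)** If $\gamma$ is rational, all minimal sets of $f$ are finite. Otherwise $f$ and $f^2$ have the same unique minimal set $Q_f$. In that case there is a continuous surjection $\pi:Q_f\to\mathbb R/\mathbb Z$ with $\pi\circ f=\pi+\gamma$. It identifies two distinct points exactly when they bound a gap of $Q_f$, or equivalently, when they are asymptotic.

**(C2)** The rotation number of $F+c$ is continuous and nondecreasing in $c$. If $\gamma$ is irrational, it exceeds $\gamma$ for every $c>0$.

**(C3)** For every irrational $\gamma$ there is a $C^1$ diffeomorphism, a *Denjoy map*, for which $\pi$ is two-to-one exactly over $\mathbb Z\gamma$.

### 2.3 Odd Maps and Degree

Cohomology and degrees are taken modulo $2$. A proper continuous map $\Psi$ from a $q$-manifold without boundary to $\mathbb R^q$ has a degree, defined through $H^q_c$ and invariant under proper homotopy. If $\Psi^{-1}(0)$ lies in the interior of a compact codimension-zero submanifold $D$, this degree equals that of $\Psi/|\Psi|:\partial D\to S^{q-1}$.

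For a line $b\subset\mathbb R^n$, let $\rho_b$ be the reflection that negates $b$ and fixes $b^\perp$. For $m<n$, regard $\mathbb{RP}^m$ as the lines in a fixed $(m+1)$-dimensional subspace. Define a vector bundle over $\mathbb{RP}^m\times\mathbb R/\mathbb Z$ by
$$\xi_n=(\mathbb{RP}^m\times[0,1]\times\mathbb R^n)\big/\,(b,1,w)\sim(b,0,\rho_bw).$$
Its unit sphere bundle $S(\xi_n)$ has dimension $n+m$.

**Lemma 2.** *If a continuous map $A:S(\xi_n)\to S^{q-1}$ is odd in $w$, then $q\ge n+m+1$. If equality holds, $A$ has degree $1$.*

*Proof.* Let $L$ be the tautological line bundle on $\mathbb{RP}^m$ and $\Lambda$ the Möbius bundle on the circle. Put $a=w_1(L)$ and $\sigma=w_1(\Lambda)$. Since $\xi_n=(L\otimes\Lambda)\oplus L^\perp$, its total Stiefel–Whitney class is
$$\frac{1+a+\sigma}{1+a}=1+\sigma(1+a+\dots+a^m).$$
This class is its own inverse because $\sigma^2=0$. Hence $\bar w_{m+1}(\xi_n)=\sigma a^m\ne0$.

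Let $c$ be the class of the double cover $S(\xi_n)\to P(\xi_n)$. The relation $\sum_iw_i(\xi_n)c^{n-i}=0$ shows that integration along the fiber sends $c^{n-1+k}$ to $\bar w_k(\xi_n)$. So $c^{n+m}\neq0$.

The map $P(\xi_n)\to\mathbb{RP}^{q-1}$ induced by $A$ pulls the generator back to $c$. Therefore $q-1\ge n+m$, and the induced map has degree $1$ when equality holds. Counting preimages for a smooth odd approximation shows that $A$ has the same degree. ∎

## 3 Representation of Homeomorphisms by Autonomous Neural ODEs

### 3.1 Rigid Dynamics Prevent Early Returns to the Data Subspace

Call a minimal set $Z$ of $h$ *rigid* if both of the following hold:

- no homeomorphism $g$ of $Z$ satisfies $g^N=h|_Z$ with $N\ge2$;
- no other compact invariant set of $h$ carries a system conjugate to $h|_Z$.

Call $x$ *anchored* if the closure of its two-sided orbit contains a rigid set.

**Lemma 3.** *Let a flow $\phi$ on $\mathbb R^q$ model a homeomorphism $h$ of $\mathbb R^p$. If $x$ is anchored and $\phi_s[x,0]\in\mathbb R^p\times\{0\}$, then $s\in\mathbb Z$.*

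*Proof.* Identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}$. The set $\{y\in\mathbb R^p:\phi_s(y)\in\mathbb R^p\}$ is closed, is invariant under $h^{\pm1}$, and contains $x$. It therefore contains a rigid set $Z$. The map $\phi_s$ conjugates $h|_Z$ to $h|_{\phi_s(Z)}$, so $\phi_s(Z)=Z$.

The set $\{t:\phi_t(Z)=Z\}$ is a closed subgroup of $\mathbb R$ containing $1$ and $s$. If $s\notin\mathbb Z$, it contains $1/N$ for some $N\ge2$. Then $\phi_{1/N}|_Z$ is a root of $h|_Z$, a contradiction. ∎

We now modify glide reflections so that a whole segment of the glide axis has an anchored neighborhood. Write $x=(u,v)\in\mathbb R\times\mathbb R^{p-1}$ and $e_0=(1,0)$. Let $\mathbb{RP}^{p-2}$ consist of the lines in the $v$-space.

**Proposition 4.** *For $p\ge2$ there are a regular family $(h_b)$ indexed by $\mathbb{RP}^{p-2}$ and a number $\varepsilon\in(0,\tfrac12)$ such that, for every $b$:*

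1. *$h_b(x)=\rho_bx+e_0$ when $|x+e_0|\le\varepsilon$, and also outside a fixed compact set;*
2. *every point within distance $\varepsilon$ of the segment $[-e_0,0]$ is anchored for $h_b$.*

*Proof.* We surround the axis by an attracting hypersurface and a repelling hypersurface, each containing rigid sets. Every point of the segment will be steered to the first in forward time or to the second in backward time.

Put $r=|v|$ and $\omega=v/r\in S^{p-2}$, and fix $e\in S^{p-2}$. We also write $b$ for a unit vector spanning the line $b$; its sign never matters. A prime on a vector denotes projection to $b^\perp$.

*Step 1: dynamics on the sphere.* Define the $\rho_b$-invariant functions
$$U_b(\omega)=\langle\omega,b\rangle^2+\tfrac12\langle\omega,e'\rangle|\omega'|^2,\qquad
\eta_b(\omega)=|\omega'|^2\big(\langle\omega,b\rangle^2+|e'|-\langle\omega,e'\rangle\big).$$
The function $\eta_b$ is nonnegative. It vanishes exactly at $\pm b$ and at those $\omega\perp b$ with $\langle\omega,e'\rangle=|e'|$.

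Let $G_b^t$ be the ascending gradient flow of $U_b$, which commutes with $\rho_b$. Put
$$O=\{(b,\omega):\ \langle\omega,b\rangle\ne0\ \text{ or }\ \langle\omega,e'\rangle>-|e'|\}.$$
This set is open and contains $(b,e)$ for every $b$. We claim that for $(b,\omega)\in O$, the trajectory $G_b^t\omega$ converges to a point of one of the sets
$$\Omega=\{b,-b\},\qquad\text{or}\qquad\Omega=\{e'/|e'|\}\ \text{ with }e'\ne0. \tag{2}$$

For $p=2$ we always have $\omega=\pm b$. For $p>2$, write $\omega=\pm b\cos a+w\sin a$, where $w\perp b$ is a unit vector. For $0<a<\pi/2$, the flow satisfies
$$\dot a=\sin a\cos a\,\big(-2+\tfrac32\sin a\,\langle w,e'\rangle\big)\le-\tfrac12\sin a\cos a.$$
So points off the equator $b^\perp$ converge to $\pm b$. The equator is invariant, and $U_b=\frac12\langle\omega,e'\rangle$ on it. This proves the claim. Points outside $O$ are fixed by $G_b^t$ and $\rho_b$, so both maps preserve $O$.

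*Step 2: the maps.* In the $(u,r)$ half-plane, let $C_\pm$ be the unit circles centered at $(\pm7,2)$, and let $d$ be the distance to their union. Choose a smooth nonincreasing function $\chi$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define a smooth function on $\mathbb R^p$ by
$$E=-u+\chi(d)\big(u\pm(d^2-10)\big)\quad\text{within distance }\tfrac12\text{ of }C_\pm,$$
and by $E=-u$ elsewhere.

Let $\psi$ be the time-one map of $-\nabla E$. It preserves $\omega$. On $\{d\le\frac14\}$, the map $\psi$ near $C_+$ and the map $\psi^{-1}$ near $C_-$ multiply $d$ by $\exp(-2)$.

Along $J=\{|u|<6,\ r=2\}$ we have $\partial_rE=0$ and $\partial_uE<0$. Indeed, near $C_+$,
$$\partial_uE=-(1-\chi)-2d\chi-\chi'(d)\,(u+d^2-10)<0,$$
and the other end is symmetric. Thus $J$ is a trajectory from $C_-$ to $C_+$.

Next choose a smooth compactly supported flow $P_t$ on $\mathbb R^{p-1}$ with $P_1(0)=2e$. Let $\beta$ be a smooth function supported in $[-\frac72,-\frac52]\cup[2,3]$, equal to $-1$ on $I_-=[-\frac{27}8,-\frac{21}8]$ and to $1$ on $I_+=[\frac{17}8,\frac{23}8]$. Set
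$$\kappa(u,v)=(u,P_{\beta(u)}v).$$

Finally, take lifts $F_\pm$ of Denjoy maps with minimal sets $Q_\pm$ and irrational rotation numbers $0<\alpha_-<\alpha_+<\frac14$. By (C2), there is $c>0$ such that, for all $b$ and $\omega$:

- $F_-+c\eta_b(\omega)$ has rotation number in $[\alpha_-,\alpha_+)$;
- $F_++c\eta_b(\omega)$ has rotation number in $[\alpha_+,\frac14)$.

Near $C_\pm$, use as coordinates the angle $\theta\in\mathbb R/\mathbb Z$, the signed distance to $C_\pm$, and $\omega$. Let $\tau_b$ preserve the signed distance and act by
$$(\theta,\omega)\mapsto\big(\theta+\lambda\,(F_\pm(\theta)-\theta+c\eta_b(\omega)),\ G_b^{\pm\lambda}\omega\big),\qquad\lambda=\chi(2d).$$
This is a $C^1$ diffeomorphism, because it is triangular and $1-\lambda+\lambda F_\pm'>0$. It extends by the identity where $d\ge\frac14$.

Define
$$h_b=\tau_b\circ\kappa\circ\rho_b\circ\psi.$$
Property 1 holds for small $\varepsilon$. The derivative is continuous in $(b,x)$ and orthogonal outside a compact set, so the family is regular.

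*Step 3: the minimal sets.* The maps $\tau_b$, $\kappa$ and $\rho_b$ preserve $E$, while $\psi$ strictly decreases it away from its critical points. So every minimal set of $h_b$ consists of critical points of $E$. At critical points with $d>0$ we have $\frac14<d<\frac12$ and $h_b=\rho_b$, which gives finite orbits.

An infinite minimal set therefore lies in $C_\pm\times S^{p-2}$. There $U_b$ is monotone along orbits, so the $\omega$-coordinates of the set are critical points of $U_b$. By (C1), the set has the form
$$Q_f\times\{\omega,\rho_b\omega\},\qquad f=F_\pm+c\eta_b(\omega), \tag{3}$$
where $h_b$ acts as $f\times\rho_b$ and $f$ has irrational rotation number $\gamma\in(0,\frac14)$.

The set (3) splits into one or two minimal sets of $h_b^2$, according as $\omega\perp b$ or not. Their number is a conjugacy invariant. Identifying asymptotic points in one of them gives the circle rotation by $2\gamma$. Conjugate rotations have equal or opposite angles, and $0<2\gamma<\frac12$. Hence $\gamma$ is also a conjugacy invariant.

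*Step 4: the sets $Z=Q_\pm\times\Omega$, with $\Omega$ as in (2), are rigid.* These sets are minimal, since $\eta_b$ vanishes on $\Omega$ and $G^t_b$ fixes it. A conjugate copy of $Z$ has the form (3) with $\gamma=\alpha_\pm$. By (C2) and the choice of $c$, it lies over the same circle and has $\eta_b(\omega)=0$. If it has two pieces, then $\omega=\pm b$. If it has one piece, then $\omega=e'/|e'|$. In both cases it equals $Z$.

Suppose that $g^N=h_b|_Z$. Then $g$ commutes with $h_b$. Apply the map $\pi$ of (C1) to the first coordinate. The continuous function $\pi\circ g-\pi$ is $h_b$-invariant, so it equals a constant $a$, and $Na=\alpha_\pm$ in $\mathbb R/\mathbb Z$.

By (C3), pairs of distinct asymptotic points of $Z$ lie exactly over $\mathbb Z\alpha_\pm$. Since $g$ preserves such pairs, $a=k\alpha_\pm$ for an integer $k$. Irrationality gives $Nk=1$, so $N=1$.

*Step 5: anchoring.* Consider the open sets
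$$W_\pm=\{(b,x):\ \pm u>0,\ d<\tfrac14,\ (b,\omega)\in O\}.$$
On $W_+$, forward iteration sends $d$ to $0$. By Step 1, it also sends $\omega$ toward a set $\Omega$ from (2). The limit set is a nonempty compact invariant subset of $C_+\times\Omega$, so it contains $Q_+\times\Omega$. The same reasoning applies to backward iteration on $W_-$. Thus every point whose orbit meets $W_+\cup W_-$ is anchored.

Let $x=(u,0)$ with $-1\le u\le0$. The progression $u+\mathbb Z$ meets $I_+$ or $I_-$.

- If it meets $I_+$, the forward orbit follows the axis until $\kappa$ moves it to $v=2e$. It then follows $J$, with $\omega\in\{e,\rho_be\}$, and enters $W_+$.
- If it meets $I_-$, the backward orbit follows the axis until $\kappa^{-1}$ moves it to $v=2e$. It then follows $J$ backward and enters $W_-$.

The pairs $(b,x)$ whose orbit meets $W_+\cup W_-$ form an open set, and this set contains $\mathbb{RP}^{p-2}\times[-e_0,0]$. Compactness gives property 2. ∎

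### 3.2 Too Few Extra Dimensions Rule Out Every Flow

**Theorem 5.** *Let $0\le m\le p-2$, and restrict the family of Proposition 4 to $\mathbb{RP}^m$. If flows on $\mathbb R^q$ model this family, then $q\ge p+m+3$.*

*Proof.* Let $\phi^b$ be the flows. Write vectors of $\mathbb R^{p+1}$ as $w=(\bar w,w_0)$, with $\rho_b$ acting on $\bar w\in\mathbb R^p$. For $|w|\le1$ and $s\in[0,1]$, put
$$j_{b,s}(w)=(\varepsilon\bar w-se_0,\ s+\varepsilon w_0)\in M_{h_b},\qquad
Y_{b,s}(w)=\phi^b_{s+\varepsilon w_0}[\varepsilon\bar w-se_0,\,0].$$
Property 1 gives $j_{b,1}(w)=j_{b,0}(\rho_bw)$. Hence $Y$ is a continuous map on the unit disk bundle of $\xi_{p+1}$.

Each $Y_{b,s}$ is injective. Indeed, if $Y_{b,s}(w)=Y_{b,s}(\tilde w)$, then property 2 and Lemma 3 show that $\varepsilon(w_0-\tilde w_0)$ is an integer. It must be zero, and then $w=\tilde w$.

Consequently the maps
$$A_\lambda(b,s,w)=Y_{b,s}(w)-Y_{b,s}(-\lambda w),\qquad0\le\lambda\le1,$$
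have no zeros on $S(\xi_{p+1})$. The map $A_1$ is odd, so Lemma 2 gives $q\ge p+m+2$.

Suppose that $q=p+m+2$. By Lemma 2 and homotopy invariance, $A_0/|A_0|$ has degree $1$. Let $M$ be the mapping torus of $(b,x)\mapsto(b,h_b(x))$. It is a manifold without boundary of dimension $q-1$. On $M\times\mathbb R/\mathbb Z$ define
$$\Psi_\lambda(b,x,t,s)=\phi^b_t[x,0]-\lambda Y_{b,s}(0),\qquad0\le\lambda\le1.$$
This homotopy is proper. The second term is bounded, and for $t\in[0,1]$ the maps $\phi^b_{-t}$ send any compact set into a single compact set. The map $\Psi_0$ factors through the proper projection to $M$, and $H_c^q(M)=0$. Therefore $\Psi_0$ and $\Psi_1$ have degree $0$.

On the other hand, $\Psi_1=0$ means that $\phi^b_{s-t}[-se_0,0]=[x,0]$. By Lemma 3, this holds exactly when $(x,t)=j_{b,s}(0)$ in $M_{h_b}$. The map $(b,s,w)\mapsto(b,j_{b,s}(w),s)$ embeds the disk bundle as a compact neighborhood of this zero set. On its boundary, $\Psi_1=A_0$. Thus $\Psi_1$ has degree $1$, a contradiction. ∎

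For $m>p-2$, index the same targets by $\mathbb{RP}^{p-2}\times(S^1)^{m-p+2}$, ignoring the second factor. This forces $q\ge2p+1$ and completes the lower bound in Theorem 1.

**Corollary 6.** *There is a $C^1$ diffeomorphism of $\mathbb R^2$, equal to a glide reflection outside a compact set, that no flow on $\mathbb R^4$ models. For every $p\ge2$, no assignment of flows on $\mathbb R^{2p}$ to targets can satisfy (1) and be continuous along all regular families.*

*Proof.* Apply Theorem 5 with $m=p-2$. ∎

### 3.3 The Lower Bounds Are Attained

**Theorem 7.** *Every regular $m$-parameter family is modeled by time-dependent $(p+m+1)$-ODE-Nets and by autonomous $(p+m+3)$-ODE-Nets, in both cases with $C^1$ vector fields.*

*Proof.* Mollification and a partition of unity give a smooth map $(b,x)\mapsto k_b(x)$ with
$$\|Dk_b(x)Dh_b(x)^{-1}-I\|\le\tfrac12$$
everywhere. Then $\mathrm{Lip}(k_b\circ h_b^{-1}-I)\le\frac12$. Hence all the maps $(1-s)k_b+sh_b$ are diffeomorphisms, and this path has a $C^1$ velocity field. The smooth path of diffeomorphisms
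$$x\mapsto sk_b(0)+\frac{k_b(sx)-k_b(0)}{s}$$
joins the linear map $A_b=Dk_b(0)$ to $k_b$. Together the two paths give a path $H_{b,s}$ from $A_b$ to $h_b$.

Put $n=p+m+1$. The space of injective linear maps $\mathbb R^p\to\mathbb R^n$ retracts onto a Stiefel manifold, which is $m$-connected. So the family $x\mapsto[A_bx,0]$ is homotopic to the constant inclusion. Homotopy lifting gives a smooth family $R_{b,s}\in GL_n$ with $R_{b,0}=I$ and $R_{b,1}[x,0]=[A_bx,0]$.

Follow $R_{b,s}$ by $(H_{b,s}A_b^{-1}\times I)\circ R_{b,1}$, pausing smoothly at the junctions. We obtain diffeomorphisms $\Phi_{b,s}$ of $\mathbb R^n$ with $\Phi_{b,0}=I$ and $\Phi_{b,1}[x,0]=[h_b(x),0]$. Their velocity field $W_b(z,s)$ is $C^1$ in $(z,s)$ and jointly continuous. This proves the first claim.

Now append a plane with polar coordinates $(\varrho,\theta)$, where $\theta\in\mathbb R/\mathbb Z$. Place the pole at $(-1,0)$, so that the origin has $\varrho=1$ and $\theta=0$. Choose smooth $[0,1]$-valued functions $\mu$ and $\nu$ that vanish near $0$ and equal $1$ near $1$. For $\theta\in[0,1]$, set
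$$\dot\varrho=0,\qquad\dot\theta=1,\qquad\dot z=\mu(\varrho)\nu'(\theta)\,W_b\big(z,\mu(\varrho)\nu(\theta)\big).$$
This is an autonomous $C^1$ field on $\mathbb R^{n+2}$. During each turn its solutions have the form $z=\Phi_{b,\mu(\varrho)\nu(\theta)}(z_0)$. So the field is complete, its flow is continuous in $b$, and (1) holds. ∎

The second construction does not depend on the number of parameters. As in [ZGUA20], it stores the displacement $h(x)-x$ in $p$ extra coordinates. One further coordinate lets the field read the time from a polar angle.

**Theorem 8.** *Let $h$ be a homeomorphism of $\mathcal X\subset\mathbb R^p$ with $\mathrm{Lip}(h),\mathrm{Lip}(h^{-1})\le K$. Then $h$ is modeled by a vector field $V$ on $\mathbb R^{2p+1}$ whose Lipschitz constant is bounded in terms of $K$ and $p$. For $\mathcal X=\mathbb R^p$ and fixed $K$, the assignment $h\mapsto V$ can be chosen continuous for locally uniform convergence.*

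*Proof.* The symbol $\lesssim$ hides constants depending only on $K$. Put $\delta_x=h(x)-x$ and $r_x=|\delta_x|$, so that $r_x/K\le r_{h(x)}\le Kr_x$. Let $\delta_x^*=r_{h(x)}\delta_x/r_x$, with value $0$ when $r_x=0$. The map $\delta^*$ is Lipschitz, since
$$|\delta_x^*-\delta_{x'}^*|\le|r_{h(x)}-r_{h(x')}|+2K|\delta_x-\delta_{x'}|.$$

Fix smooth functions $f,g:[0,1]\to[0,1]$ such that:

- $f=0$ on $[0,\frac18]$ and $f=1$ on $[\frac12,1]$;
- $g=0$ on $[0,\frac12]$ and $g=1$ on $[\frac78,1]$.

Put $D_x(t)=(1-g(t))\delta_x+g(t)\delta_x^*$. Its norm is $(1-g(t))r_x+g(t)r_{h(x)}$. For $t\in[0,1]$ define
$$y(x,t)=\big[\,x+f(t)\delta_x,\ \ \sin^2(\pi t)\,D_x(t),\ \ \sin(\pi t)\cos(\pi t)\,|D_x(t)|\,\big].$$
This path leaves $[x,0,0]$ with velocity $[0,0,\pi r_x]$. It reaches $[h(x),0,0]$ with velocity $[0,0,\pi r_{h(x)}]$. So the rule $y(x,t+1)=y(h(x),t)$ extends it to a $C^1$ path on $\mathbb R$.

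For $s,t\in[-1,2]$ we have
$$|y(x,t)-y(x,s)|+|\dot y(x,t)-\dot y(x,s)|\lesssim r_x|t-s|, \tag{4}$$
$$|\dot y(x,s)-\dot y(x',s)|\lesssim|x-x'|\lesssim|y(x,s)-y(x',s)|. \tag{5}$$
Only the last inequality needs explanation. The first block of $y$ is $x$ for $s\in[0,\frac18]$, and it is $h(x)$ for $s\in[\frac12,1]$. In between, $x$ equals the first block minus $f(s)/\sin^2(\pi s)$ times the second. Other values of $s$ follow by applying $h^{\pm1}$.

We show that the velocity is a Lipschitz function of the position. Take two points $y(x,t)$ and $y(x',s)$ at distance $\Delta$. By shifting times by integers and possibly exchanging the points, we may assume that $|t-s|\le\frac12$ and that one of the following cases holds.

*Case 1: $|s|,|t|\le\frac18$.* The first blocks are $x$ and $x'$, so $|r_x-r_{x'}|\lesssim\Delta$. The last coordinates are $\frac12r_x\sin2\pi t$ and $\frac12r_{x'}\sin2\pi s$. Hence $r_x|t-s|\lesssim\Delta$.

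*Case 2: $t\in[\frac18,\frac78]$.* The map $[y_1,y_2,y_3]\mapsto y_3+i|y_2|\in\mathbb C$ is $1$-Lipschitz. It sends $y(x,t)$ to $\sin(\pi t)|D_x(t)|\exp(i\pi t)$, and it sends $y(x',s)$ into the line $\mathbb R\exp(i\pi s)$. Thus
$$\Delta\ge\sin(\pi/8)\,K^{-1}r_x\,|\sin\pi(t-s)|,$$
and again $r_x|t-s|\lesssim\Delta$.

In both cases, (4) and (5) give $|\dot y(x,t)-\dot y(x',s)|\le L\Delta$ with $L=L(K)$. Extend the velocity coordinatewise by McShane's formula [McS34]:
$$V_i(z)=\inf_{x\in\mathcal X,\ t\in[0,1]}\big(\dot y_i(x,t)+2L\,|z-y(x,t)|\big).$$
Each $V_i$ is $2L$-Lipschitz, and $V(y)=\dot y$. Uniqueness of solutions gives $\phi_t[x,0]=y(x,t)$, and (1) follows.

Now let $\mathcal X=\mathbb R^p$. Any term with $|y(x,t)|>4|z|$ exceeds the term at $(x,t)=(0,0)$. By (4) and (5), the remaining terms have $|x|\lesssim|z|+r_0$. On bounded sets of $x$, both $y$ and $\dot y$ converge uniformly when $h$ converges locally uniformly with $K$ fixed. Hence $V$ converges locally uniformly. ∎

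These fields are uniformly Lipschitz, so their flows also depend continuously on $h$. Theorems 5, 7 and 8 together prove Theorem 1.

## 4 Time-Dependent Neural ODEs and i-ResNets

Lemma 2 also applies when the field may change with time or depth. The resulting bound is smaller, but it holds even for approximation.

**Theorem 9.** *Let $m\le p-1$ and $p\le q\le p+m$. For $b\in\mathbb{RP}^m$, let $\Phi_b$ be given either by time-dependent $q$-ODE-Nets with jointly continuous solutions, or by $q$-i-ResNets of fixed depth with jointly continuous residual maps. Then for some $b$ and some unit vector $x\in\mathbb R^p$,*
$$\big|\Phi_b[x,0]-[\rho_bx,0]\big|\ge1.$$

*Proof.* There is a continuous family of injective maps $\Phi_{b,s}$ joining the identity to $\Phi_b$. For an i-ResNet, it is obtained by multiplying every residual map by $s$. The vector
$$\Phi_{b,s}[w,0]-\Phi_{b,s}[-w,0],\qquad|w|=1,$$
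is nonzero and odd in $w$, and it equals $[2w,0]$ at $s=0$.

Suppose all errors are below $1$. Then the value at $s=1$ is joined to $[2\rho_bw,0]$ by a segment that avoids zero. Appending this segment and normalizing gives an odd map $S(\xi_p)\to S^{q-1}$, contrary to Lemma 2. ∎

For time-dependent fields, Theorem 7 attains $p+m+1$. The value $2p$ is attained by a form of Klee's trick [Kle55]:
$$[x,0]\mapsto[x,h(x)]\mapsto[h(x),-x]\mapsto[h(x),0].$$
These steps are the unit-time flows of the fields $[0,h(z_1)]$, $\frac\pi2[z_2,-z_1]$ and $[0,h^{-1}(z_1)]$. This completes the table in Section 1.2. The dimension $2p$ of [ZGUA20] is optimal for constructions that depend continuously on the target and may use time. Without time, the optimal dimension is $2p+1$.
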